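\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof that Joint Denoising and Rewiring\\ Improves Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint denoising and rewiring (JDR) moves the leading eigenvectors of a graph and the leading singular vectors of its node features toward each other. Linkerh\"agner, Shi and Dokmani\'c showed that, in a spiked Gaussian model, one small step of JDR brings both closer to the node labels. We give a simpler proof. The graph step and the feature step are the same rank-one update, its leading eigenvector has an exact formula, and a single inequality settles both cases. No perturbation expansion, fluctuation theorem or information about bulk eigenvectors is needed. The proof also gives an explicit range of step sizes and a gain proportional to the step.
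\end{abstract}

\section{Introduction}

In node classification, the edges of a graph and the features of its nodes are two corrupted measurements of the same labels, so each can be used to clean the other. The JDR algorithm of \citet{jdr} does this spectrally. It interpolates between the leading vectors of the two matrices and then rebuilds the matrices from the interpolated vectors.

The theoretical guarantee for JDR is Proposition~1 of that paper: under Gaussian noise, a small step increases the overlap of both leading vectors with the labels. The statement concerns the leading vectors of the \emph{rebuilt} matrices. These differ from the interpolated vectors, which are no longer orthogonal to the remaining eigenvectors. The original proof handles this by a first-order expansion in the eigenbasis of the graph, whose terms it estimates with several results from random matrix theory. \textit{How much of this machinery does the guarantee need?}

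We show that it needs very little:
\begin{enumerate}
\item We reduce the graph and feature claims to one claim about a rank-one update, and we solve that update exactly. There is no remainder term to control.
\item We use only a spectral gap, overlaps bounded away from $0$ and $1$, and the fourth moment of a uniform point on a sphere. The first two are a weak form of the Baik--Ben Arous--P\'ech\'e (BBP) transition, which the original proof also uses. An optional appendix proves them directly, so even that theorem can be avoided.
\item We obtain the full statement, almost surely and simultaneously for all step sizes in an explicit interval.
\end{enumerate}

\section{One Step of Joint Denoising and Rewiring}

\subsection{Preliminaries}

There are $N$ nodes and $F$ features, with $N/F\to\gamma\in(0,\infty)$. The vector of $\pm1$ labels, divided by $\sqrt N$, is a deterministic unit vector $y\in\mathbb R^N$. A symmetric matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_N(M)$ and leading unit eigenvector $v_1(M)$. A rectangular matrix $X$ has largest singular value $\sigma_1(X)$, with left and right singular vectors $u_1(X)$ and $w_1(X)$. Norms are Euclidean for vectors and spectral for matrices. The models for different $N$ are defined on one probability space.

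\subsection{The spiked Gaussian model}

The Gaussian counterpart of the contextual stochastic block model \citep{deshpande} consists of
\begin{equation}\label{eq:model}
A=\lambda\,yy^T+\frac{O_A}{\sqrt N},
\qquad
X=\sqrt\mu\,y\xi^T+\frac{O_X}{\sqrt F}.
\end{equation}
Here $O_A$ is drawn from the Gaussian orthogonal ensemble (variance $1$ off the diagonal and $2$ on it), $O_X\in\mathbb R^{N\times F}$ has independent standard normal entries, $\xi\sim\mathcal N(0,I_F/F)$, and the three are independent. Our $A$ and $y$ are the $A^c$ and $\tilde y$ of \citet{jdr}.

Above the detection thresholds, each matrix has an isolated leading vector which is informative but imperfect.

\begin{lemma}\label{lem}
Let $\lambda>1$ and $\mu>\sqrt\gamma$. There is a constant $c=c(\lambda,\mu,\gamma)\in(0,\frac12)$ such that almost surely, for all large $N$, both $M=A$ and $M=XX^T$ satisfy
\begin{equation}\label{eq:input}
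\max_{j\ge2}|\lambda_j(M)|<(1-c)\,\lambda_1(M),
\qquad
c\le\ip{v_1(M)}{y}^2\le1-c.
\end{equation}
\end{lemma}

\begin{proof}
By the BBP transition, in the form of \citet[Section~3.1]{bgn11} and \citet[Section~3.1]{bgn12}, almost surely $\lambda_1(M)\to\theta$, $\max_{j\ge2}|\lambda_j(M)|\to\beta$ and $\ip{v_1(M)}{y}^2\to\rho$, where
\begin{center}
\begin{tabular}{lccc}
\toprule
$M$ & $\theta$ & $\beta$ & $\rho$\\
\midrule
$A$ & $\lambda+1/\lambda$ & $2$ & $1-1/\lambda^2$\\
$XX^T$ & $1+\gamma+\mu+\gamma/\mu$ & $(1+\sqrt\gamma)^2$ & $(\mu^2-\gamma)/(\mu^2+\mu\gamma)$\\
\bottomrule
\end{tabular}
\end{center}
In both rows $\theta>\beta$ and $0<\rho<1$. Take any $c>0$ smaller than $1-\beta/\theta$, $\rho$ and $1-\rho$ in both rows.
\end{proof}

Appendix~\ref{app:direct} gives a second proof that does not use these limits.

\subsection{The update and its guarantee}

Write $v_A=v_1(A)$, $u_X=u_1(X)$, $w_X=w_1(X)$ and $s=\operatorname{sign}\ip{v_A}{u_X}$. One step of JDR on the leading vectors, with rate $\eta$, first interpolates,
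\[
\tilde v_A=(1-\eta)v_A+\eta s\,u_X,
\qquad
\tilde u_X=(1-\eta)u_X+\eta s\,v_A,
\]
and then rebuilds the matrices,
\[
A_\eta=A+\lambda_1(A)\bigl(\tilde v_A\tilde v_A^T-v_Av_A^T\bigr),
\qquad
X_\eta=X+\sigma_1(X)\,(\tilde u_X-u_X)\,w_X^T.
\]
Neither matrix depends on the signs chosen for $v_A$ and for the pair $(u_X,w_X)$. The two updates may use different rates.

\textbf{Both overlaps increase.} The following is Proposition~1 of \citet{jdr}, with explicit constants.

\begin{prop}\label{prop}
Let $\lambda>1$ and $\mu>\sqrt\gamma$, let $c$ be as in Lemma~\ref{lem}, and put $\eta^0=c^4/16$. Almost surely there is an $N_0$ such that for all $N\ge N_0$ and all $\eta_A,\eta_X\in(0,\eta^0)$,
\begin{align*}
\ip{v_1(A_{\eta_A})}{y}^2&\ge\ip{v_1(A)}{y}^2+c^2\eta_A/8,\\
\ip{u_1(X_{\eta_X})}{y}^2&\ge\ip{u_1(X)}{y}^2+c^2\eta_X/8.
\end{align*}
\end{prop}

Both improvements are therefore strict, and they persist in the limit $N\to\infty$. The reason is that the new leading vector is a multiple of the old one plus an orthogonal correction of size $O(\eta)$. The correction raises the inner product with $y$ linearly in $\eta$, while by Pythagoras it raises the length only quadratically. Appendix~\ref{app:proof} contains the proof.

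\section{Relation to Prior Work}

\textbf{The original proof.} The only earlier proof we know is the one in \citet[Appendix~A.3]{jdr}. We keep its central observation: the guiding vector is a multiple of $y$ plus independent isotropic noise, and the multiple of $y$ contributes a positive quadratic form. This isotropy appears earlier in \citet{paul}. The original argument combines the observation with first-order eigenvector perturbation, the locations of the outliers, the limiting laws of the leading vectors, Tracy--Widom estimates at the spectral edges, and an approximate independence property of the bulk eigenvectors. It carries an $O(\eta^2)$ remainder through the limit in $N$, bounds the noise term in probability, and leaves the features to an analogous argument. Here an identity replaces the expansion, \eqref{eq:input} replaces the spectral asymptotics, and a fourth moment gives the almost sure bound on the noise. The features need no separate argument.

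\textbf{Rank-one updates.} The eigenvector formula that we use is classical \citep{golub,bns}. \citet{bgn11} apply it to a spike that is independent of the matrix it perturbs. In JDR the two are dependent, and the new eigenvalue also depends on the guiding vector. A geometric series takes care of this.

\textbf{Spiked matrices.} Lemma~\ref{lem} is not new. The transition is named after \citet{bbp}. The direct proof in Appendix~\ref{app:direct} uses the tridiagonal models of \citet{trotter} and \citet{de}, in the spiked form of \citet{bv}. \citet{peng} also bounds the outlier from below with a test vector in both models.

\textbf{Combining several views.} Sharp thresholds for recovering a signal from several noisy matrices are studied by \citet{deshpande}, and more recently by \citet{du} and \citet{yang}. They analyze estimators different from JDR, and we do not use their results.

\section{Conclusion and Limitations}

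The guarantee for JDR follows from a spectral gap, rotational symmetry and the eigenvector formula for a rank-one update. Like the original statement, ours covers one iteration with one interpolated vector under Gaussian noise. It does not address binary adjacency matrices or the accuracy of a downstream network. We have not optimized the constants.

\begin{thebibliography}{99}

\bibitem[Baik et~al.(2005)]{bbp}
J.~Baik, G.~Ben Arous and S.~P\'ech\'e.
Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices.
\emph{Ann. Probab.}, 33:1643--1697, 2005.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn11}
F.~Benaych-Georges and R.~R. Nadakuditi.
The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices.
\emph{Adv. Math.}, 227:494--521, 2011.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{bgn12}
F.~Benaych-Georges and R.~R. Nadakuditi.
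The singular values and vectors of low rank perturbations of large rectangular random matrices.
\emph{J. Multivariate Anal.}, 111:120--135, 2012.

\bibitem[Bloemendal and Vir\'ag(2013)]{bv}
A.~Bloemendal and B.~Vir\'ag.
Limits of spiked random matrices I.
\emph{Probab. Theory Related Fields}, 156:795--825, 2013. arXiv:1011.1877.

\bibitem[Bunch et~al.(1978)]{bns}
J.~R. Bunch, C.~P. Nielsen and D.~C. Sorensen.
Rank-one modification of the symmetric eigenproblem.
\emph{Numer. Math.}, 31:31--48, 1978.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, pp.~317--366. North-Holland, 2001.

\bibitem[Deshpande et~al.(2018)]{deshpande}
Y.~Deshpande, S.~Sen, A.~Montanari and E.~Mossel.
Contextual stochastic block models.
In \emph{Advances in Neural Information Processing Systems}, 2018.

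\bibitem[Du et~al.(2026)]{du}
H.~Du, H.~Hu and S.~Lepsveridze.
Optimal spectral algorithms for correlated two-view models in high dimensions.
arXiv:2605.19364, 2026.

\bibitem[Dumitriu and Edelman(2002)]{de}
I.~Dumitriu and A.~Edelman.
Matrix models for beta ensembles.
\emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem[Golub(1973)]{golub}
G.~H. Golub.
Some modified matrix eigenvalue problems.
\emph{SIAM Rev.}, 15:318--334, 1973.

\bibitem[Linkerh\"agner et~al.(2025)]{jdr}
J.~Linkerh\"agner, C.~Shi and I.~Dokmani\'c.
Joint graph rewiring and feature denoising via spectral resonance.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2408.07191.

\bibitem[Paul(2007)]{paul}
D.~Paul.
Asymptotics of sample eigenstructure for a large dimensional spiked covariance model.
\emph{Statist. Sinica}, 17:1617--1642, 2007.

\bibitem[Peng(2012)]{peng}
M.~Peng.
Eigenvalues of deformed random matrices.
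arXiv:1205.0572, 2012.

\bibitem[Trotter(1984)]{trotter}
H.~F. Trotter.
Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szeg\H{o}.
\emph{Adv. Math.}, 54:67--82, 1984.

\bibitem[Yang et~al.(2026)]{yang}
X.~Yang, S.~Sen and Y.~M. Lu.
Sharp spectral thresholds for multi-view spiked Wigner models.
arXiv:2605.19894, 2026.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}\label{app:proof}

\textbf{Notation.} Let $(M,M')$ be the pair $(A,XX^T)$ in either order. We update $M$, guided by $M'$. Put $v=v_1(M)$ and $u=v_1(M')$, with signs such that $a=\ip{v}{y}$ and $b=\ip{u}{y}$ are nonnegative, and let $\tilde v=(1-\eta)v+\eta\operatorname{sign}\ip{v}{u}\,u$. Write
\[
\frac{M}{\lambda_1(M)}=B+vv^T,\qquad P=I-vv^T,\qquad q=u-by,\qquad r=1-\frac c2 .
\]
Then $Bv=0$, and \eqref{eq:input} gives, almost surely for large $N$,
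\[
\|B\|\le1-c\le r^2,\qquad ab\ge c,\qquad \|Py\|^2=1-a^2\ge c.
\]

\begin{proof}
\textbf{Step 1: The two updates are the same.}
The matrix $Z=X-\sigma_1(X)u_Xw_X^T$ satisfies $Zw_X=0$. Hence
\[
XX^T=ZZ^T+\sigma_1(X)^2u_Xu_X^T,
\qquad
X_\eta X_\eta^T=ZZ^T+\sigma_1(X)^2\tilde u_X\tilde u_X^T .
\]
So for the features, as for the graph, the vector to be studied is the leading eigenvector of $B+\tilde v\tilde v^T$.

\smallskip
\textbf{Step 2: The noise $q$ is negligible.}
The law of $M'$ is invariant under conjugation by orthogonal maps that fix $y$. Thus $q$ has a rotation invariant law in $y^\perp$. It has length at most $1$ and is independent of $M$. A coordinate of a uniform unit vector in $\mathbb R^{N-1}$ has fourth moment $3/(N^2-1)$. Therefore any vector $h$ determined by $M$, with $\|h\|\le1$, satisfies
\[
\mathbb E\sum_{N\ge2}\ip{h}{q}^4\le\sum_{N\ge2}\frac3{N^2-1}<\infty,
\qquad\text{so}\qquad
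\ip{h}{q}\to0\quad\text{almost surely.}
\]
Apply this to $h=v$ and to $h=B^kPy$ for each $k\ge0$. (To define these vectors for every $N$, put $h=0$ when $M$ violates \eqref{eq:input}, and $q=0$ when $M'$ does.) Almost surely,
\begin{equation}\label{eq:noise}
\ip{v}{u}=ab+o(1)
\qquad\text{and}\qquad
\varepsilon_N:=\sum_{k\ge0}r^{-k}\,\bigl|\ip{B^kPy}{q}\bigr|\to0,
\end{equation}
the latter by dominated convergence, since the $k$th term is at most $r^k$. From now on $N$ is so large that \eqref{eq:input} holds, $\ip{v}{u}>0$ and $\varepsilon_N\le c^2/8$. None of these conditions involves $\eta$.

\smallskip
\textbf{Step 3: Solve for the eigenvector.}
Let $0<\eta<c^4/16$. We have $\tilde v=\alpha v+\eta Pu$ with $\alpha=1-\eta+\eta\ip{v}{u}\in[1-\eta,1]$. Testing with $v$ shows that the largest eigenvalue $z$ of $B+\tilde v\tilde v^T$ satisfies $z\ge\alpha^2\ge1-2\eta\ge r$. Hence $\|B/z\|\le r$, and
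\[
R=(I-B/z)^{-1}=\sum_{k\ge0}z^{-k}B^k
\]
is symmetric, has its spectrum in $[1/2,\,2/c]$, fixes $v$ and commutes with $P$. The eigenvector equation $(zI-B)x=\ip{\tilde v}{x}\tilde v$ shows that the leading eigenspace is spanned by
\[
x=R\tilde v=\alpha v+\eta RPu .
\]
The two summands are orthogonal, so $\|x\|^2\le\alpha^2+4\eta^2/c^2\le2$. Substituting $u=by+q$,
\[
\ip{x}{y}=\alpha a+\eta g,
\qquad
g=b\ip{RPy}{Py}+\ip{RPy}{q}\ge\frac{bc}2-\varepsilon_N,
\]
where the last term is bounded using the series for $R$ and $z\ge r$. Since $\alpha\ge3/4$ and $ab\ge c$,
\[
\ip{x}{y}^2-a^2\|x\|^2
\;\ge\;2\alpha a\,\eta g-\frac{4\eta^2}{c^2}
\;\ge\;\eta\Bigl(\frac{3c^2}4-2\varepsilon_N-\frac{4\eta}{c^2}\Bigr)
\;\ge\;\frac{c^2\eta}4 .
\]
Dividing by $\|x\|^2\le2$ gives $\ip{x}{y}^2/\|x\|^2\ge a^2+c^2\eta/8$.
\end{proof}

\subsection{Lemma~\ref{lem} without the BBP transition}\label{app:direct}

The proof of Proposition~\ref{prop} is complete. This subsection shows that the limit theorem quoted for Lemma~\ref{lem} can be replaced by two standard facts about Gaussian matrices of a fixed size.

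\textbf{Norm bounds} \citep[Theorems~II.11 and~II.13]{ds}. For $t>0$,
\[
\mathbb P\bigl(\|O_A\|>2\sqrt N+t\bigr)\le2e^{-t^2/4},
\qquad
\mathbb P\bigl(\|O_X\|>\sqrt N+\sqrt F+t\bigr)\le e^{-t^2/2}.
\]

\textbf{Householder reduction} \citep[equations~(1.2) and~(1.5)]{bv}. Let the $g_j$ be standard normal, and let $\chi_k,\chi'_k$ be chi variables with $k$ degrees of freedom, all independent. Then $\lambda_1(M)$ has the law of $\lambda_1(T)$ for the following symmetric tridiagonal matrix $T$. For $M=A$,
\[
T_{jj}=\lambda\mathbf 1_{j=1}+\sqrt{2/N}\,g_j,\qquad T_{j+1,j}=\chi_{N-j}/\sqrt N.
\]
For $M=XX^T$, the columns of $\sqrt F X$ are independent $\mathcal N(0,I+\mu yy^T)$ vectors, and $T=D^TD$ with $D$ lower bidiagonal,
\[
D_{jj}=\sqrt{1+\mu\mathbf 1_{j=1}}\;\chi'_{F-j+1}/\sqrt F,\qquad D_{j+1,j}=\chi_{N-j}/\sqrt F.
\]

\begin{proof}[Second proof of Lemma~\ref{lem}]
Let $\theta>\beta$ be the numbers tabulated in the first proof. Let $J_t$ be the operator on $\ell^2(\mathbb N)$ with $t$ in position $(1,1)$, ones next to the diagonal and zeros elsewhere. For $t>1$, the vector $(t^{-j})_{j\ge1}$ is an eigenvector of $J_t$ with eigenvalue $t+1/t$. Entrywise, $T$ tends to $J_\lambda$ for the graph and to $(1+\gamma)I+\sqrt\gamma\,J_{\mu/\sqrt\gamma}$ for the features. In each case the limit has the eigenvalue $\theta$. Given $\delta>0$, truncate its eigenvector to a finitely supported vector with Rayleigh quotient above $\theta-\delta$. Testing $T$ with this vector involves a fixed number of entries, each of which concentrates exponentially. So $\mathbb P(\lambda_1(M)<\theta-2\delta)$ is summable in $N$, and almost surely $\lambda_1(M)\ge\theta-o(1)$.

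Let $f(x)=\ip{x}{Mx}$ on the unit ball. By the norm bounds, almost surely $f\le\beta+o(1)$ on $y^\perp$, $f\ge-\beta-o(1)$ everywhere, and $\|M\|\le C$ for large $N$, with $C$ deterministic. The min--max principle gives $\max_{j\ge2}|\lambda_j(M)|\le\beta+o(1)$, which proves the first bound in \eqref{eq:input}.

Finally, $f(y)\to m$ almost surely, where $m=\lambda$ for the graph and $m=1+\mu$ for the features. In both cases $m<\theta$. Let $v=v_1(M)$ and $a=\ip{v}{y}$. The function $f$ is $2C$-Lipschitz, is at least $\theta-o(1)$ at $v$, and is at most $\max(\beta,m)+o(1)$ at both $v-ay$ and $ay$. The distances from $v$ to these two points, $|a|$ and $\sqrt{1-a^2}$, are therefore at least $(\theta-\max(\beta,m))/(2C)-o(1)$. This proves the second bound.
\end{proof}

\end{document}
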